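# Dependent Samples Break the Square-Root Barrier for Degenerate k-wise Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answering $M$ adaptive statistical queries over an unrestricted domain takes about $\sqrt M$ samples. We show that reusing dependent $k$-wise samples lowers this exponent for degenerate queries, on which such samples reduce variance. If every query is degenerate of order $r\ge2$, then $M^{1/(r+1/2)+o(1)}$ samples suffice at constant tolerance, and $\tilde\Omega(M^{1/(r+1)})$ are necessary. Hence each order of degeneracy is polynomially cheaper than the one before. Independent pseudo-samples need $\tilde\Omega(\sqrt M)$ points at every order. For queries with the discrepancy of a random hypergraph, we obtain the tight bound $\tilde\Theta(M^{1/(k+1)})$.

**Keywords:** Statistical queries · Sample reuse · Adaptive data analysis · U-statistics

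## 1 Introduction

This paper asks how many adaptively chosen $k$-wise statistical queries one sample can answer. Such a query, in the model of Feldman and Ghazi [11], requests the mean of a function of $k$ independent points. Reyzin and Tu [18] consider two ways of reusing data for these queries. The first cuts the sample into disjoint $k$-tuples, called pseudo-samples, and answers $M$ adaptive queries of tolerance $\tau$ from $\tilde O(k^2\sqrt M/\tau^2)$ points. The second averages over all $k$-tuples. They analyze it for non-adaptive queries, prove that it never increases variance, and suggest that this should help the sample complexity.

In the worst case it cannot improve the dependence on $M$, since unary queries already require $\Omega(\sqrt M)$ samples [14,22]. But averaging over all tuples reduces variance by a polynomial factor for *degenerate* queries. A query is $r$-degenerate if no $r-1$ of its arguments carry information about its mean value, and its variance is then of order at most $n^{-r}$. We show that this reduction changes the exponent of $M$. For constant $k$ and small constant $\tau$, the results are as follows.

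1. For $r\ge2$, a sample of size $M^{1/(r+1/2)+o(1)}$ answers $M$ adaptive $r$-degenerate queries over any domain (Theorem 1). For $r=2$ this is $M^{2/5+o(1)}$.
2. Every mechanism needs $\tilde\Omega(M^{1/(r+1)})$ samples, so the orders of degeneracy form a strict hierarchy. A mechanism confined to a fixed hypergraph $H$ of tuples answers only $\tilde O(n|H|)$ queries, so the dependent tuples are essential (Theorem 2).
3. For quasirandom queries the sample complexity is $\tilde\Theta(M^{1/(k+1)})$ (Theorem 3).

We do not close the gap between $r+1/2$ and $r+1$ for general degenerate queries. The mechanisms of Theorems 1 and 3 are not computationally efficient.

Over unrestricted domains, the known bounds based on privacy [3,9], stable medians [12] and subsampling [4] all grow at least as $\sqrt M$. The dependence on $\tau$ for unary queries is studied in [13]. Noise can also be calibrated to the concentration of a query [2,17]. This idea gives our baseline of $\tilde O(M^{1/r})$ samples, which gains nothing at $r=2$ and does not separate consecutive orders. The closest results on degeneracy concern the private estimation of a single quantity: a degenerate U-statistic in Chaudhuri et al. [7], and the density of a random graph in [6,21]. We know of no earlier adaptive bounds specific to degenerate queries. Techniques that we borrow are credited where they are used.

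After the Preliminaries, we present the baseline and then prove the three results, one in each of the last three sections.

## 2 Preliminaries

Let $\mathcal D$ be a distribution over a domain $X$. A $k$-wise query is a function $\phi:X^k\to[0,1]$, and its mean is $p(\phi)=\mathbb E_{\mathcal D^k}[\phi]$. Constants in asymptotic notation may depend on $k$, but never on $X$ or $\mathcal D$.

**Definition 1.** *A mechanism holding $n$ i.i.d. points from $\mathcal D$ is $(\tau,\delta)$-accurate for $M$ queries of a given kind if the following holds for every $X$, every $\mathcal D$, and every analyst who asks only queries of that kind. With probability at least $1-\delta$, each of the $M$ answers is within $\tau$ of the mean of its query. The analyst may know $\mathcal D$ and sees each answer before choosing the next query.*

**Definition 2.** *Let $1\le r\le k$. A query $\phi$ is $r$-degenerate with slack $\eta$ if, for every $I\subseteq[k]$ with $|I|<r$, almost surely*

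$$\big|\mathbb E[\phi\mid (x_c)_{c\in I}]-p(\phi)\big|\le\eta^{\,r-|I|}.$$

*It is $r$-degenerate if this holds with $\eta=0$.*

Every query is 1-degenerate. The edge indicator of a graph is 2-degenerate when the graph is regular with respect to $\mathcal D$. If $\mathcal D$ is uniform on an unknown coset in a finite abelian group, then every query of the form $g(x_1+\dots+x_k)$ is $k$-degenerate.

A *pseudo-sample* is a draw from $P=\mathcal D^k$ on $Z=X^k$. Given a list $y=(y_i)_{i\in I}$ of pseudo-samples $y_i=(y_{i1},\dots,y_{ik})$, define a tensor indexed by $I^k$:

$$A_\phi(y)_{i_1,\dots,i_k}=\phi(y_{i_11},\dots,y_{i_kk}).$$

The *complete average* $U_\phi(y)$ is the average of its entries. This is the $k$-partite form of the dependent scheme in [18]. The independent scheme uses only the diagonal. We need two standard facts.

**Lemma 1 (Hoeffding decomposition [15]).** *If $\phi$ is $r$-degenerate and $y\sim P^m$, then $\mathbb E(U_\phi(y)-p(\phi))^2\le m^{-r}$.*

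Indeed, the left side is $\sum_{I\ne\emptyset}m^{-|I|}\|\phi_I\|_2^2$, where the orthogonal components $\phi_I$ vanish for $0<|I|<r$.

**Lemma 2 (Marcinkiewicz–Zygmund inequality).** *There is an absolute constant $C$ such that, for $q\ge2$ and i.i.d. $x_1,\dots,x_m\sim\mathcal D$,*

$$\Big\|\frac1m\sum_i f(x_i)-\mathbb E_{\mathcal D}f\Big\|_q\le C\sqrt{q/m}\,\|f\|_{L^q(\mathcal D)}.$$

## 3 Baseline Reuse of the Complete Average

The simplest approach keeps one list $y\sim P^m$ and answers each query with $U_\phi(y)$ plus $N(0,\sigma^2)$ noise. We compare it with the *ideal run*, in which each answer is $p(\phi)$ plus the same noise. In the ideal run the queries are independent of the data.

**Proposition 1.** *There is a $(\tau,\delta)$-accurate mechanism for $M$ $r$-degenerate queries with*

$$n=k\left\lceil\left(\frac{2M\ln(4M/\delta)}{\tau^2\delta^2}\right)^{1/r}\right\rceil.$$

*Proof.* Take $m=n/k$ and $\sigma^2=\tau^2/(2\ln(4M/\delta))$. The ideal run fails with probability at most $\delta/2$. Consider the joint laws of data and transcript in the two runs. By the chain rule and Lemma 1, $\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le Mm^{-r}/(2\sigma^2)\le\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\delta/2$. □

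This argument stops once the analyst has learned about one bit concerning the sample. To go further, a mechanism must keep working after it has been overfit.

## 4 Dependent Samples for Adaptive Degenerate Queries

Our main upper bound comes from a mechanism that survives a leak of about $\sqrt n$ bits.

**Theorem 1.** *Fix $2\le r\le k$ and $\kappa>0$. For $\tau,\delta\in(0,1/2)$, put*

$$n_0=\left(\frac M{\tau^2}\right)^{\frac1{r+1/2}}+\tau^{-2/r}.$$

*There is a $(\tau,\delta)$-accurate mechanism for $M$ $r$-degenerate queries with*

$$n=O_{k,\kappa}\big(n_0^{1+\kappa}\operatorname{polylog}(1/\delta)\big).$$

*It remains accurate if the queries have slack $n^{-1/2}$.*

The mechanism stores $\ell$ independent arrays $S_1,\dots,S_\ell$, each with $m$ rows of $L$ pseudo-samples, and one further list $y^*\sim P^m$. A *selection* $J\in\{0,1,\dots,L\}^m$ takes entry $J_i$ from row $i$, or skips that row if $J_i=0$. Write $S[J]$ for the resulting list. The *weight* of $J$ is the product of $1/L$ for each row used and $1/m$ for each row skipped. The total weight is thus $(1+1/m)^m\le e$. A selection is *admissible* if it skips at most $\sqrt m$ rows.

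Each level predicts with a weighted median of complete averages and is corrected by the level above. One level resembles the median mechanism [20], and we count corrections as in the description-length arguments of [5,8]. The new point is that a level needs far fewer corrections than the number of bits it has leaked. The leak therefore shrinks from each level to the next.

The parameters are fixed in the proof. Given $\Delta$, let $e_j=3^{\ell+1-j}\Delta$.

---

**Algorithm 1.** Reusing Dependent Samples for Adaptive Queries

**Inputs.** Arrays $S_1,\dots,S_\ell$, a list $y^*$, and queries $\phi_1,\dots,\phi_M$.
**Outputs.** One answer after each query.

1. Let each of $V_1,\dots,V_\ell$ be the set of admissible selections.
2. On query $\phi$, set $v_{\ell+1}=U_\phi(y^*)$.
3. For $j=\ell,\dots,1$:
   - (a) Let $v_j$ be the smallest weighted median of $U_\phi(S_j[J])$ over $J\in V_j$.
   - (b) If $v_j>v_{j+1}+2e_{j+1}$, delete from $V_j$ all $J$ with $U_\phi(S_j[J])\ge v_j$. If $v_j<v_{j+1}-2e_{j+1}$, delete all $J$ with $U_\phi(S_j[J])\le v_j$. Either deletion is a *correction*.
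   - (c) After a correction, abort if $V_j$ is empty or level $j$ has made $K_j$ corrections in total, and otherwise return to (a).
4. Answer $v_1+N(0,\sigma^2)$ and return to step 2.

---

We first develop two tools and then prove the theorem.

### 4.1 Stability Under Deletions

Call $y\in Z^m$ *$\Delta$-stable* for $\phi$ if $|U_\phi(y')-p(\phi)|\le\Delta$ for every $y'$ obtained by deleting at most $\sqrt m$ entries of $y$.

**Lemma 3.** *Let $m\ge4$, and let $\phi$ be $r$-degenerate with slack $m^{-1/2}$. With probability at least $1-\beta$, a list $y\sim P^m$ is $\Delta$-stable for $\phi$, where $\Delta=C_k\ln^{k/2}(m/\beta)\,m^{-r/2}$.*

*Proof.* Let $E_c$ be the empirical distribution of $y_{1c},\dots,y_{mc}$ minus $\mathcal D$. After $a\le\sqrt m$ deletions, the empirical distribution of coordinate $c$ is

$$\frac m{m-a}\,\mathcal D+\frac m{m-a}\,E_c-\frac1{m-a}\sum_{i\text{ deleted}}\delta_{y_{ic}}.$$

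The three coefficients have total magnitude at most $2$, $2$ and $2m^{-1/2}$, respectively. The error $U_\phi(y')-p(\phi)$ is the integral of $\phi-p(\phi)$ against the product of these measures.

Expand the product. A term is specified by a partition $[k]=I_0\cup I_1\cup I_2$ and a row $i_c$ for each $c\in I_2$. It is the integral $\Theta$ of $\phi-p(\phi)$ against $\mathcal D$ on $I_0$, the $E_c$ on $I_1$, and the point masses $\delta_{y_{i_cc}}$ on $I_2$. Over all deletion sets there are at most $(3m)^k$ such terms.

Integrating out $I_0$ leaves a function bounded by $m^{-(r-|I_1|-|I_2|)/2}$. This follows from degeneracy if $|I_1|+|I_2|<r$, and is trivial otherwise. Different coordinates are independent, so we can apply Lemma 2 once for each $c\in I_1$. Taking $C\ge1$, we get

$$\|\Theta\|_q\le(C\sqrt q)^k\,m^{-(r-|I_2|)/2}.$$

Set $q=\ln((3m)^k/\beta)$. By Markov's inequality, with probability $1-\beta$ every $|\Theta|$ is at most $e$ times this bound. The coefficients belonging to one partition have total magnitude at most $2^km^{-|I_2|/2}$. Summing over the $3^k$ partitions finishes the proof. □

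### 4.2 Many Selections Look Fresh

Let $G\subseteq Z^m$. A selection $J$ is *$G$-good* for an array $S$ if its skipped rows can be filled in so that $S[J]$ becomes a member of $G$. The next lemma is a reverse hypercontractive inequality in the spirit of [16], proved by induction on coordinates as in [23]. What matters is that its exponent grows with $L$.

**Lemma 4.** *Let $m\ge4$, $L\ge32$ and $q=L/(16\log_2m)$. Suppose $P^m(G)\ge1/2$, and let $S$ be an $m\times L$ array of i.i.d. pseudo-samples. For every $K>0$, the $G$-good selections have total weight at least $2^{-K}/m$, except with probability $2^{-qK}$.*

*Proof.* Let $s=1/\log_2m\le1/2$. For one row $z_1,\dots,z_L$ and a bounded function $f\ge0$ on $Z$, define

$$Tf=\frac1L\sum_{j=1}^Lf(z_j)+\frac1m\|f\|_{L^\infty(P)}.$$

We first show that

$$\big(\mathbb E\,(Tf)^{-q}\big)^{-s/q}\ge\mathbb E_Pf^s.\tag{1}$$

By homogeneity, assume that $g=f^s$ has mean 1. Put $Y=\frac1L\sum_jg(z_j)^2$. Since $2s\le1$ and $m^{-s}=1/2$,

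$$(Tf)^{2s}\ge\max\{Y,\|g\|_\infty^2/4\}\ge\max\{Y,1/4\}.$$

If $\|g\|_\infty\ge2$, then $Tf\ge1$ and (1) holds. Otherwise, let $u=q/(2s)=L/32\ge1$. For all $Y\ge0$,

$$\max\{Y,1/4\}^{-u}\le\tfrac34+\tfrac14e^{-4u(Y-1)}.$$

To check this, note that the two sides agree at $Y=1$ and compare derivatives. We have $Y^{-u-1}\ge e^{-4u(Y-1)}$ for $Y\ge1$. The reverse holds on $[1/4,1]$, where $\ln(1/Y)\le2(1-Y)$. Below $1/4$ the left side is constant.

Now $e^{-4u(Y-1)}=\prod_je^{-(g(z_j)^2-1)/8}$. The function $x\mapsto e^{-(x^2-1)/8}$ is concave on $[0,2]$, so each independent factor has mean at most 1. This proves (1).

Next we extend (1) to $m$ rows. Let $T_i$ act on the $i$th argument of $f:Z^m\to[0,1]$ using row $i$. Put $F=T_1\cdots T_mf$ and $F_z=T_2\cdots T_mf(z,\cdot)$. For a nonnegative function $h$ of rows $2,\dots,m$, let $\mathcal N(h)=(\mathbb Eh^{-q/s})^{-s/q}$. By (1) for the first row, the reverse Minkowski inequality, and induction,

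$$(\mathbb EF^{-q})^{-s/q}\ge\mathcal N(\mathbb E_zF_z^s)\ge\mathbb E_z\,\mathcal N(F_z^s)\ge\mathbb E_{P^m}f^s.$$

For $f=\mathbf 1_G$, this gives $\mathbb EF^{-q}\le2^{q/s}=m^q$. Hence $\mathbb P[F<2^{-K}/m]\le2^{-qK}$. Finally, $F$ is at most the weight of the $G$-good selections, because a supremum of a sum is at most the sum of the suprema. □

### Proof of Theorem 1

Fix a constant $\ell\ge2$ with $1/(\ell-1)\le\kappa$. Given $m$, set

$$\Lambda=\lceil2\log_2(12\ell mM/\delta)\rceil,\qquad R=\big\lfloor(\sqrt m/\Lambda)^{1/(\ell-1)}\big\rfloor,\qquad K_j=R^{\ell-j}\Lambda,$$

$$L=\lceil64R\Lambda\log_2m\rceil,\qquad\sigma=\frac\tau{4\sqrt\Lambda},\qquad\beta=2^{-3\Lambda^2}.$$

Let $\Delta=O(\Lambda^km^{-r/2})$ be given by Lemma 3. Choose the least $m$ with $m\ge C\Lambda^{2k+1}n_0$, for a large constant $C=C(k,\ell)$. Then $R\ge1$ and $2^{1-\ell}\sqrt m\le K_1\le\sqrt m$, and

$$e_1\le\tau/2,\qquad Me_1^2/\sigma^2\le K_1.\tag{2}$$

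The sample size is $n=km(\ell L+1)=O(m^{1+\kappa/2}\Lambda^2)$, which is within the stated bound.

Call $S_j$ *rich* for a sequence of queries if the admissible selections $J$ with

$$|U_\phi(S_j[J])-p(\phi)|\le\Delta\quad\text{for every }\phi\text{ in the sequence}\tag{3}$$

have total weight at least $4\cdot2^{-K_j}$. We claim that for any fixed sequence of at most $M$ allowed queries,

$$\mathbb P[S_j\text{ is not rich}]\le2^{-2R\Lambda K_j}.\tag{4}$$

Let $G$ be the set of lists that are $\Delta$-stable for all these queries. Lemma 3 gives $P^m(G)\ge1/2$. Apply Lemma 4 with $K=K_j/2$ and $q\ge4R\Lambda$. Except with the probability in (4), the $G$-good selections have weight at least $2^{-K_j/2}/m\ge12\cdot2^{-K_j}$. The inadmissible selections have weight at most

$$\sum_{i>\sqrt m}\frac1{i!}\le e^22^{-\sqrt m}\le8\cdot2^{-K_j}.$$

Every admissible $G$-good selection satisfies (3), so the claim follows.

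For the analysis, consider a *modified run*. It clips $v_1$ to $[p(\phi)-e_1,p(\phi)+e_1]$ before adding noise, and it uses $p(\phi)$ in place of $v_1$ from the round of an abort onward. Let $\Phi$ be its sequence of queries, up to and including the round of an abort if there is one. We show that every level is likely to be rich for $\Phi$.

*The first level.* Given the data, the transcript of the modified run has a density with respect to that of the ideal run. Each round shifts a Gaussian by at most $e_1$. So the second moment of this density under the ideal run is at most $\exp(Me_1^2/\sigma^2)\le e^{K_1}$. In the ideal run the queries are independent of $S_1$, and (4) applies. By Cauchy–Schwarz, $S_1$ fails to be rich for the $M$ queries of the modified run with probability at most

$$\big(e^{K_1}2^{-2R\Lambda K_1}\big)^{1/2}\le2^{-\Lambda}.$$

*Higher levels.* Let $2\le j\le\ell+1$. Fix the analyst's coins, the noise, and $S_1,\dots,S_{j-1}$. Given the round and direction of each correction at level $j-1$, we can replay levels $j-1,\dots,1$ and the analyst without consulting any higher level. Thus $\Phi$ is a prefix of one of at most

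$$(2M+1)^{K_{j-1}}\le2^{\Lambda K_{j-1}}$$

sequences that do not depend on the higher levels.

For $j\le\ell$ we have $K_{j-1}=RK_j$. By (4) and a union bound, $S_j$ is rich for $\Phi$ except with probability $2^{-R\Lambda K_j}\le2^{-\Lambda}$. For $j=\ell+1$ we have $K_\ell=\Lambda$. By Lemma 3, $y^*$ is $\Delta$-stable for all of $\Phi$ except with probability $2^{\Lambda^2}M\beta\le2^{-\Lambda}$.

*Accuracy.* Suppose none of these failures occurs. We show, by induction over rounds and downward over levels, that $|v_j-p(\phi)|\le e_j$ and that no selection satisfying (3) for $\Phi$ is deleted. The error bound holds at level $\ell+1$. If $v_j>v_{j+1}+2e_{j+1}$, then every deleted selection has

$$U_\phi(S_j[J])>p(\phi)+e_{j+1}\ge p(\phi)+\Delta,$$

so it violates (3). The other direction is symmetric.

The weight of $V_j$ therefore stays at least $4\cdot2^{-K_j}$. It starts at most $e$, and each correction removes at least half of it. So level $j$ never aborts. When its loop ends, $|v_j-p(\phi)|\le3e_{j+1}=e_j$, which completes the induction.

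In particular, clipping has no effect, and the modified run is the real run. All $M$ noise values are at most $\tau/2$ in magnitude except with probability $2Me^{-2\Lambda}\le2^{-\Lambda}$. By (2), the total failure probability is at most $(\ell+2)2^{-\Lambda}\le\delta$. □

## 5 Limits on Reuse for Degenerate Queries

We now bound what any mechanism can do. For a fixed $H\subseteq[n]^k$, call a mechanism *$H$-restricted* if it accesses each query only by evaluating it on the sample tuples indexed by $H$.

**Theorem 2.** *Let $1\le r\le k$, $M\ge1000$ and $\tau\le1/200$. If a mechanism with $n$ samples is $(\tau,1/3)$-accurate for $M$ $r$-degenerate queries, then*

$$M=O\big(\tau^2n^{r+1}\log^2(nM)\big).$$

*If it is $H$-restricted, then also $M=O(\tau^2n|H|\log^2(nM))$. Both bounds hold even for Boolean queries.*

Pseudo-samples form a perfect matching, with $|H|=n/k$. They therefore need $\tilde\Omega(\sqrt M/\tau)$ points for every $r$. More generally, Reyzin and Tu use Baranyai's theorem [1] to split the complete hypergraph into perfect matchings. A mechanism using $j$ of these answers at most $\tilde O(jn^2\tau^2)$ queries.

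Combining Theorems 1 and 2 gives the hierarchy.

**Corollary 1.** *Fix $k$, $\tau\le1/200$ and $\delta=1/3$. Let $n_r(M)$ be the optimal sample size for $M$ $r$-degenerate queries. For $2\le r\le k$,*

$$M^{\frac1{r+1}-o(1)}\le n_r(M)\le M^{\frac1{r+1/2}+o(1)},\qquad\text{while}\qquad n_{r-1}(M)\ge M^{\frac1r-o(1)}.$$

The proof of Theorem 2 uses the one-time pads of [14,22] and a correlation identity of the kind used in tracing attacks [10]. Those attacks score individual points. A degenerate query has no component that depends on one point alone, so our analyst runs multiplicative weights over entire candidate samples.

The queries will depend only on their first $r$ arguments. We therefore replace $H$ by its projection to $[n]^r$, and take $H=[n]^r$ for an unrestricted mechanism. Set

$$Q=(nM)^{10k},\qquad w=25\tau,\qquad\sigma^{-2}=32\ln(100MQ^r),\qquad\gamma=\frac1{16w^2|H|}.$$

Each point carries a uniformly random *label* $(i,s)\in[Q]\times\{\pm1\}$, whose *index* is $i$. Let $\mathcal W$ be the set of lists of $n$ labels with distinct indices. For $W\in\mathcal W$ and $e\in H$, let $i_e(W)\in[Q]^r$ list the indices at positions $e$. Let $s_e(W)$ be the product of the corresponding signs.

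---

**Algorithm 2.** An Analyst Asking Degenerate Queries

Start with the uniform distribution $\pi_1$ on $\mathcal W$. For $t=1,\dots,M$:

1. Call an index *masked* if it occurs in $W\sim\pi_t$ with probability above $1/M$. Let $B\le nM$ be the number of masked indices.
2. Put $h(i)=1$ for masked $i$ and $h(i)=-B/(Q-B)$ otherwise. Let $b(i_1,\dots,i_r)=1-\prod_jh(i_j)$.
3. Draw $\theta_t\in[-w,w]$ with density $\varrho(\theta)=w^{-1}\cos^2(\pi\theta/2w)$. Draw independent $\xi(\mathbf i)\sim N(0,\sigma^2)$ for $\mathbf i\in[Q]^r$.
4. Ask the query whose value on labels $(i_1,s_1),\dots,(i_r,s_r)$ is
$$c_t=\tfrac12+\theta_t\,b(\mathbf i)+s_1\cdots s_r\,\xi(\mathbf i).$$
5. Let $a_t$ be the answer minus $1/2$, clipped to $[-w,w]$. If an earlier answer erred by more than $\tau$, set $a_t=0$ instead.
6. Set $\pi_{t+1}(W)\propto\pi_t(W)e^{\gamma a_tX_t(W)}$, where
$$X_t(W)=\sum_{e\in H}b(i_e(W))\,s_e(W)\,\xi(i_e(W)).$$

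---

*Proof of Theorem 2.* Both $h$ and a random sign have mean zero. Averaging $c_t$ over any one of its $r$ arguments therefore gives $1/2+\theta_t$, so $c_t$ is $r$-degenerate with this mean. Also $0\le b\le2$, and $b(\mathbf i)=0$ when all indices in $\mathbf i$ are masked.

Except with probability $1/50$, all the $\xi$ in all rounds are below $1/4$ in magnitude. In that case every $c_t$ takes values in $(0,1)$. The real analyst gives up, and asks constant queries, when this fails. We analyze the game in which it continues regardless.

*Hiding the other entries.* Call the entries of $c_t$ at the sample tuples in $H$ *visible*. An $H$-restricted mechanism sees nothing else.

For an unrestricted mechanism, give each label $\lambda$ a table of independent uniform keys $K_\lambda(t,j,\boldsymbol\lambda)\in\mathbb R/\mathbb Z$. Here $t\le M$, $j\le r$, and $\boldsymbol\lambda$ ranges over $r$-tuples of labels. The domain consists of all pairs of a label and a table, and $\mathcal D$ is uniform on the pairs $(\lambda,K_\lambda)$. The query is specified by the ciphertexts

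$$c_t(\boldsymbol\lambda)+\sum_{j=1}^rK_{\lambda_j}(t,j,\boldsymbol\lambda)\pmod1.$$

It decrypts with the keys found in its arguments, so it agrees with $c_t$ under $\mathcal D$. A ciphertext involving an unsampled label contains a key used nowhere else. It is therefore uniform and independent of the rest of the mechanism's view. Thus, given the past, the answer is a randomized function of the visible entries.

For Boolean queries, append an independent uniform $u\in[0,1)$ to each point and ask whether $(u_1+\dots+u_r\bmod1)<c_t$. This preserves the mean and the degeneracy, and reveals nothing further.

Let $W^*$ be the sample's list of labels. Condition on $W^*\in\mathcal W$, which fails with probability at most $n^2/Q$. In the resulting game, all answers are accurate with probability at least $1/2$.

*The true sample gains weight.* Condition on the past. The visible entries are $1/2+\theta_tb(i_e(W^*))$ plus independent $N(0,\sigma^2)$ noise. Differentiating their Gaussian density gives

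$$\frac{d}{d\theta}\mathbb E[a_t\mid\theta_t=\theta]=\sigma^{-2}\,\mathbb E[a_tX_t(W^*)\mid\theta_t=\theta].$$

Let $\psi=-\varrho'/\varrho$, so that $\mathbb E[\theta_t\psi(\theta_t)]=1$ and $\mathbb E[\psi(\theta_t)^2]=\pi^2/w^2$. Since $\varrho(\pm w)=0$, integration by parts gives $\mathbb E[a_tX_t(W^*)]=\sigma^2\,\mathbb E[a_t\psi(\theta_t)]$.

Let $I_t$ indicate that no answer before round $t$ erred. Then $\mathbb EI_t\ge1/2$. Also $\sum_tI_t(a_t-\theta_t)^2\le M\tau^2+4w^2$, because at most one inaccurate round is counted. By Cauchy–Schwarz,

$$\begin{aligned}\sigma^{-2}\sum_t\mathbb E[a_tX_t(W^*)]&=\sum_t\mathbb EI_t+\sum_t\mathbb E[I_t(a_t-\theta_t)\psi(\theta_t)]\\&\ge\frac M2-\pi M\sqrt{\frac1{625}+\frac4M}\ \ge\ \frac M4.\end{aligned}\tag{5}$$

*The total weight grows slowly.* Given the past, each $X_t(W)$ is a centered Gaussian with variance at most $4|H|\sigma^2$. Put $\nu=2\gamma^2w^2|H|\sigma^2$.

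Suppose $W$ shares no unmasked index with $W^*$. Every nonzero term of $X_t(W)$ involves an unmasked index, and hence a value of $\xi$ that appears in no visible entry. So $X_t(W)$ is independent of $a_t$, and $\mathbb Ee^{\gamma a_tX_t(W)}\le e^\nu$.

The remaining lists have $\pi_t$-probability at most $n/M$, by the definition of masking. For them, $\mathbb Ee^{\gamma a_tX_t(W)}\le\mathbb Ee^{\gamma w|X_t(W)|}\le2e^\nu$. Jensen's inequality now gives

$$\mathbb E\ln\sum_W\pi_t(W)e^{\gamma a_tX_t(W)}\le\nu+n/M.\tag{6}$$

Finally, $\pi_1(W^*)\ge(2Q)^{-n}$ and $\pi_{M+1}(W^*)\le1$. By (5) and (6),

$$n\ln(2Q)\ \ge\ \mathbb E\ln\frac{\pi_{M+1}(W^*)}{\pi_1(W^*)}\ \ge\ \frac{\gamma\sigma^2M}4-\nu M-n\ =\ \frac{\sigma^2M}{128w^2|H|}-n.$$

Since $\ln Q$ and $\sigma^{-2}$ are $O(\log(nM))$, both bounds follow. □

## 6 Optimal Reuse for Quasirandom Queries

We finish by showing that the exponent in Theorem 2 is attained when the queries resemble random hypergraphs. For a tensor $A$ indexed by $I^k$, let

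$$\operatorname{cut}(A,v)=\max_{I_1,\dots,I_k\subseteq I}\Big|\sum_{\mathbf i\in I_1\times\dots\times I_k}(A_{\mathbf i}-v)\Big|.$$

For a random hypergraph of constant density $v$ with $N$ vertices in each part, this is of order $N^{(k+1)/2}$.

**Definition 3.** *A query $\phi$ is $M$-quasirandom if, for every integer $N\in[\ln M,M]$,*

$$\mathbb P_{y\sim P^N}\big[\operatorname{cut}(A_\phi(y),p(\phi))>10kN^{(k+1)/2}\big]\le M^{-2}.$$

**Theorem 3.** *Fix $k\ge2$ and $\tau\le1/200$. The optimal sample size for $(\tau,1/3)$-accuracy on $M$ queries that are $M$-quasirandom is $\tilde\Theta(M^{1/(k+1)})$. The same holds if the queries must also be $k$-degenerate.*

The upper bound uses a Lipschitz extension, as in node-private graph estimation [6]. Here the sample must stay in the region where the extension is valid, although the queries depend on it. The next lemma ensures this by placing the sample inside a slightly larger fresh one. Its first step is familiar from [19]. Two lists are *neighbors* if they differ in one entry.

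**Lemma 5.** *For $y\in Z^m$, let $\mathcal K(y,\cdot)$ be a measure of total mass at most 1 with density $f(y,T)$. Suppose that $\mathcal K(y,E)\le6\,\mathcal K(y',E)+\delta_0$ for all neighbors $y,y'$ and events $E$. Let $L\ge12\ln(2m)$. For each $T$, let $\mathcal B_T\subseteq Z^m$ be such that a fresh $m\times L$ array contains a member of $\mathcal B_T$, with one entry from each row, with probability at most $\beta$. Then*

$$\mathbb E_{y\sim P^m}\,\mathcal K(y,\{T:y\in\mathcal B_T\})\le2\beta+2m\delta_0.$$

*Proof.* Let $\mu$ be the joint measure of $(y,T)$. Let $f_i$ be $f$ averaged over $y_{i+1},\dots,y_m$, and put $\rho_i=f_i/f_{i-1}$. Apply the hypothesis to $E=\{T:\rho_i>12\}$, with $y'$ obtained by resampling $y_i$, and average. This gives $\mu(\rho_i>12)\le\frac12\mu(\rho_i>12)+\delta_0$. Hence all $\rho_i$ are at most 12 outside a set of $\mu$-mass $2m\delta_0$.

Fix $T$ with $f_0(T)>0$, and build a list from a fresh array by rejection sampling. Having chosen $y_1,\dots,y_{i-1}$, scan row $i$. Accept an entry with probability $\rho_i/12$ if $\rho_i\le12$ there, and keep the first entry accepted. Each trial succeeds with probability at most $1/12$. So where $\rho_i\le12$, the chosen entry has density at least

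$$\frac{\rho_i}{12}\sum_{j=0}^{L-1}\Big(\frac{11}{12}\Big)^j\ge\rho_i\Big(1-\frac1{2m}\Big).$$

Where all $\rho_i\le12$, the whole list thus has density at least $\frac12\prod_i\rho_i=f/(2f_0)$. It lies in $\mathcal B_T$ with probability at most $\beta$. Integrating over $T$ against $f_0$ gives the result. □

*Proof of Theorem 3.* We begin with the upper bound, for large $M$. Let $m$ be $M^{1/(k+1)}\ln^2M$ rounded up to a multiple of 8, and set

$$L=\lceil12\ln(2m)\rceil,\qquad\Gamma=10k(mL)^{(k+1)/2},\qquad\eta=2^{k+1}\Gamma/m^k.$$

Call two tensors in $[0,1]^{[m]^k}$ *adjacent* if they agree on $([m]\setminus\{i\})^k$ for some $i$. The *defect* $d(A)$ is the least value of $m-|I|$ over sets $I\subseteq[m]$ with $\operatorname{cut}(A|_{I^k},v)\le\Gamma$ for some $v\in[0,1]$. Let $v(A)$ be the smallest $v$ witnessing this minimum. Adjacent tensors have defects within 1 of each other.

Let $\mathcal Y=\{A:d(A)\le m/8\}$, and let $\operatorname{dist}$ be the length of a shortest path of adjacent tensors inside $\mathcal Y$. If $\operatorname{dist}(A,A')\le m/4$, the two tensors agree on $I^k$ for a set $I$ of size at least $m/2$ contained in both witness sets. Hence $|v(A)-v(A')|\le2\Gamma/(m/2)^k=\eta$. Cutting longer paths into pieces gives

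$$|v(A)-v(A')|\le\eta\big(1+4\operatorname{dist}(A,A')/m\big).$$

For $A\in\mathcal Y$, define

$$F(A)=\inf_{A'\in\mathcal Y}\Big\{v(A')+\frac{4\eta}m\operatorname{dist}(A,A')\Big\},$$

and put $F=0$ elsewhere. On $\mathcal Y$ we have $|F-v|\le\eta$, and $F$ changes by at most $4\eta/m$ between adjacent tensors.

The mechanism draws $y\sim P^m$ and answers $F(A_\phi(y))+N(0,\sigma^2)$, with $\sigma=\tau/(4\sqrt{\ln M})$. Call $\phi$ *tame* on $y$ if $\operatorname{cut}(A_\phi(y),p(\phi))\le\Gamma$. For a tame query, $|F(A_\phi(y))-p(\phi)|\le2\eta\le\tau/2$. All noise values are at most $\tau/2$ in magnitude except with probability $2/M$. It remains to show that all queries are likely to be tame.

Fix a round $t$. Let $T$ consist of the analyst's coins and the first $t-1$ answers, which determine $\phi_1,\dots,\phi_t$. Let $D(y,T)=\max_{s<t}d(A_{\phi_s}(y))$, with $D=0$ when $t=1$. Define

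$$\mathcal K(y,E)=\mathbb E\big[\mathbf 1_E(T)\,2^{-D(y,T)}\mid y\big].$$

We check the hypothesis of Lemma 5 for neighbors $y,y'$. Histories with $D(y,T)\ge m/8$ contribute at most $2^{-m/8}$. On all other histories, the tensors of both lists lie in $\mathcal Y$, so the Gaussian means differ by at most $4\eta/m$ in each round. Put

$$\varepsilon=\frac{4\eta\sqrt M}{m\sigma}=O(1/\log M).$$

Stop the log-likelihood ratio of the two runs when a defect first reaches $m/8$. Under $y$, it is an $\varepsilon$-subgaussian martingale plus a drift of at most $\varepsilon^2/2$. It therefore exceeds 1 with probability at most $e^{-1/(8\varepsilon^2)}$. Also $2^{-D(y,T)}\le2\cdot2^{-D(y',T)}$. Since $2e<6$, the hypothesis holds with

$$\delta_0=2^{-m/8}+e^{-1/(8\varepsilon^2)}=M^{-\omega(1)}.$$

Let $\mathcal B_T$ be the set of lists on which $\phi_t$ is not tame. Passing to a sublist cannot increase the cut value, so Definition 3 with $N=mL$ gives $\beta=M^{-2}$. If $\phi_t$ is the first query that is not tame, then $D(y,T)=0$. By Lemma 5, this has probability at most $2M^{-2}+2m\delta_0$. Summing over $t$ proves the upper bound.

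For the lower bound, run Algorithm 2 with $r=k$. We check that its queries are $M$-quasirandom. Fix $t$ and $N\in[\ln M,M]$, and draw $y\sim P^N$. Except with probability $M^{-6}$, its $kN$ indices are distinct and unmasked.

In that case, the entries of the centered tensor are independent $N(0,\sigma^2)$ variables plus terms of magnitude at most $2nM/Q\le M^{-k}$. Here $\sigma\le1$ is the parameter of Algorithm 2. The added terms contribute at most 1 to any box sum. Each of the $2^{kN}$ Gaussian box sums exceeds $9kN^{(k+1)/2}$ in magnitude with probability at most $2e^{-40k^2N}$. So the cut bound fails with probability at most $M^{-5}$ over $\xi$ and $y$.

By Markov's inequality and a union bound over $t$ and $N$, all queries are $M$-quasirandom except with probability $1/M$. Let the real analyst give up in this event as well. The success probability used in (5) is still at least $1/2$, so the proof of Theorem 2 gives $n=\tilde\Omega(M^{1/(k+1)})$. □

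Thus the queries used in our attack cannot yield a better exponent. The loss in Theorem 1 comes from Lemma 3: an analyst who has learned $B$ bits may have found a region of mass about $B/n$ that the sample misses, and the lemma tolerates only $\sqrt m$ missing entries. It remains open whether all $r$-degenerate queries can be answered with $M^{1/(r+1)+o(1)}$ samples, and whether an efficient mechanism can beat $\sqrt M$ for $r=2$.
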